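# Learning Manifolds of Distributions from Small Groups of Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

In machine learning on distributions, each instance is an unknown density that is seen only through a group of i.i.d. samples. The usual approach estimates divergences between pairs of groups, and it needs groups of size at least $\varepsilon^{-2}$ to reach accuracy $\varepsilon$. We show that the manifold on which the densities lie can be learned from exponentially smaller groups. If it is closed and analytic, of unknown dimension and shape, then groups of size $O(\log(1/\varepsilon))$ suffice, and this order is necessary in the worst case. The total number of samples is essentially that needed to estimate a single density, or a single divergence if only the $L_2$ divergences are wanted. For almost every such manifold, three samples per group already suffice. Over the corresponding class two samples do not, and the minimax Hausdorff rate from $I$ groups of any fixed size $T\ge3$ is $I^{-\min\{1/4,\,s/(2s+d)\}}$ up to logarithms, for $s$-smooth densities in $d$ dimensions.

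## 1 Introduction

Suppose that a survey visits a great many schools but tests only a handful of pupils in each. Every school has its own distribution of scores. These distributions depend on a few hidden factors, so they form a low-dimensional manifold in the space of all distributions. A handful of scores says very little about any one school. Can the survey still reveal the manifold, its clusters, and the divergences between its points? How many pupils per school does this take, and how many schools?

Póczos et al. (2011) proposed to embed, cluster and classify such groups, and to detect anomalous ones, by estimating the $L_2$ or Rényi divergence between every two of them. A related embedding method is due to Carter et al. (2009). Póczos et al. closed by asking for convergence rates and for the sample complexity of these tasks. The rates for a single pair of densities are now well understood (Krishnamurthy et al., 2014; Berrett and Samworth, 2023). With $T$ samples per group they are at best $T^{-1/2}$, so the pairwise approach needs $T\gtrsim\varepsilon^{-2}$. The guarantees for distribution regression in Póczos et al. (2013) also use polynomially large groups.

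One can instead treat the groups as draws from a mixture. Finite mixtures with linearly independent components are identified by groups of three (Allman et al., 2009; Vandermeulen and Scott, 2019), and estimators are available for finitely many components (Ritchie et al., 2020; Fan et al., 2026). For continuous mixtures, Hu and Schennach (2008) and Newman (2026) study when a fixed number of observations determines the model. The general quantitative results are discouraging. Learning an arbitrary mixing law to transportation distance $\varepsilon$ requires $T\gtrsim1/\varepsilon$ (Rabani et al., 2014; Li et al., 2015). In the related problem of estimating a support under additive noise, the minimax rates over the usual classes are logarithmic (Genovese et al., 2012; Capitao-Miniconi et al., 2023).

Our main contribution is to determine the sample complexity of learning a closed analytic manifold of densities. With $I$ groups of size $T$, the minimax Hausdorff error is $I^{-\gamma+o(1)}$, where $\gamma$ is given by the following table.

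| | $T\le2$ | $3\le T=o(\log I)$ | $T/\log I\to\infty$, $T=I^{o(1)}$ |
|---|---|---|---|
| all manifolds | $0$ | $0$ | $\frac{s}{2s+d}$ |
| nondegenerate manifolds | $0$ | $\min\{\frac14,\frac{s}{2s+d}\}$ | $\frac{s}{2s+d}$ |

The first row involves no injectivity or linear independence condition. The condition in the second row holds for almost every manifold. The exponent $s/(2s+d)$ is that of estimating one density from all the data. Our upper bounds hold for every topological type, and our lower bounds are proved for tori of every dimension. We know of no earlier polynomial rate for this problem with bounded or logarithmic groups.

We borrow several ideas. The first estimator combines local polynomial fitting of manifolds (Aamari and Levrard, 2019) with the unbiased correction of local moments (Delaigle et al., 2009) and the estimation of quadratic functionals (Bickel and Ritov, 1988). The second is a range test in the spirit of Colton and Kirsch (1996) and Kileel and Pereira (2019). Its analysis uses approximately multiplicative functionals, which were studied by Johnson (1986). The proof that nondegeneracy is typical is a leave-one-out argument from smoothed analysis (Bhaskara et al., 2014).

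Section 2 defines the problem. Section 3 presents the estimators and the main theorems. The upper bounds are proved in Section 4 and the lower bounds in Section 5. Section 6 discusses what remains open.

## 2 Formal Problem Definition

Let $\varphi_1\equiv1,\varphi_2,\dots$ be the real trigonometric orthonormal basis of $L_2[0,1]^d$, ordered by frequency, so that $|\varphi_j|\le\sqrt2$. We write $\|\cdot\|$ for $L_2$ and Euclidean norms. For $s>0$, the Sobolev norm is given by $\|g\|_{H^s}^2\doteq\sum_jj^{2s/d}|\langle g,\varphi_j\rangle|^2$.

The hidden factors range over a real analytic submanifold $\Theta$ of the torus $\mathbb T^n=(\mathbb R/2\pi\mathbb Z)^n$. It has dimension $r\ge1$ and is closed, that is, compact and without boundary. It need not be connected. Every closed smooth manifold is diffeomorphic to such a $\Theta$ (Whitney, 1936).

Fix $a>0$ and put $|k|\doteq\sum_l|k_l|$. Let $\mathcal A$ be the space of functions $g(\theta)=\sum_{k\in\mathbb Z^n}g_ke^{\mathrm ik\cdot\theta}$ with
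$$\|g\|_{\mathcal A}\doteq\sum_ke^{a|k|}|g_k|<\infty .$$
We have $\|gg'\|_{\mathcal A}\le\|g\|_{\mathcal A}\|g'\|_{\mathcal A}$. Each $g\in\mathcal A$ is holomorphic and bounded by $\|g\|_{\mathcal A}$ on the *strip* $\max_l|\mathrm{Im}\,\theta_l|<a$.

By Cartan (1957), $\Theta$ is the common zero set of finitely many real analytic functions $F_l$ on $\mathbb T^n$ whose gradients span its normal spaces. Hence
$$\mathrm{dist}(\theta,\Theta)\le C\max_l|F_l(\theta)|\qquad(\theta\in\mathbb T^n).\tag{1}$$
We take $a$ small enough that all $F_l$ belong to $\mathcal A$.

A *family* is a series $f_\theta(x)=\sum_kc_k(x)e^{\mathrm ik\cdot\theta}$ with continuous $c_k$, such that every $f_\theta$ is real with integral one and
$$\|f\|_*\doteq\sum_ke^{a|k|}\big(\|c_k\|_{H^s}+\|c_k\|_\infty\big)<\infty .$$

**Definition 1.** *The class $\mathcal C=\mathcal C(\Theta,a,s,d,B)$ consists of the pairs $(f,\mu)$, where $f$ is a family and $\mu$ is a probability measure on $\Theta$, such that*

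- *(A1) $\|f\|_*\le B$, and $f_\theta\ge0$ for $\theta\in\Theta$;*
- *(A2) $\|f_\theta-f_{\theta'}\|\ge\mathrm{dist}(\theta,\theta')/B$ for $\theta,\theta'\in\Theta$;*
- *(A3) $\mu$ is at least $1/B$ times the volume measure of $\Theta$.*

**Definition 2.** *The* nondegenerate *subclass $\mathcal C_\kappa\subset\mathcal C$ consists of the pairs such that, for every integer $D\ge1$ and all complex numbers $x_k$,*
$$\Big\|\sum_{0<|k|\le D}x_k\,e^{a|k|}c_k\Big\|\ge\frac{\max_k|x_k|}{BD^\kappa}.\tag{2}$$

We can now state the problem. Let $\theta_1,\dots,\theta_I$ be unobserved i.i.d. draws from $\mu$. Given these, the $i$th group $X_{i,1},\dots,X_{i,T}$ is an i.i.d. sample from $f_{\theta_i}$, independent of the other groups. Without knowing $\Theta$, $f$ or $\mu$, we want to estimate
$$M\doteq\{f_\theta:\theta\in\Theta\}$$
in the Hausdorff distance $d_H$ induced by the $L_2$ norm.

An estimate with $d_H(\widehat M,M)\le\varepsilon$ serves several learning tasks at the level of the population.

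- *Embedding.* Matching the points of $\widehat M$ and $M$ that are within $\varepsilon$ changes $L_2$ distances by at most $2\varepsilon$. If the densities are at least $1/B$ and the estimates are clipped to $[1/B,B]$, the Rényi divergence $\frac1{\alpha-1}\log\int g^\alpha g'^{\,1-\alpha}$ changes by $O(\varepsilon)$, since it is Lipschitz on such functions.
- *Clustering.* If the components of $M$ are more than $5\varepsilon$ apart, linking the points of $\widehat M$ within distance $3\varepsilon$ recovers them.
- *Anomaly detection.* The distance of any density from $\widehat M$ is within $\varepsilon$ of its distance from $M$.

## 3 The Manifold Estimators

Put $u_j(\theta)\doteq\langle f_\theta,\varphi_j\rangle$, so that $u_1\equiv1$. Since $\varphi_j(X_{i,t})$ is unbiased for $u_j(\theta_i)$, we can estimate the $\mu$-integral of any polynomial of degree at most $T$ in the $u_j$. Both estimators accept a candidate coefficient vector $v$ when some polynomial weight $W$ of moderate size gives the signed measure $W\,\mathrm d\mu$ the moments of a point mass at $v$. We use the exponents
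$$\gamma_H\doteq\frac{s}{2s+d},\qquad\gamma_L\doteq\min\Big\{\frac12,\frac{4s}{4s+d}\Big\}.$$

### 3.1 Groups of Logarithmic Size

Fix integers $m,b\ge2$ and $0<\eta<1/10$. Let
$$u\doteq(u_1,\dots,u_m),\qquad h\doteq b^{-1/2},\qquad q\doteq\lceil\log I/\log(1/h)\rceil .$$
For $v\in U\doteq[-2,2]^m$ and a multi-index $p$ with $|p|\le2q$, define
$$P_{v,p}\doteq\Big(1-\frac{\langle u-v,u-v\rangle}{32m}\Big)^{bq}\Big(\frac{u-v}{h}\Big)^p .$$
When this product is written out factor by factor, $u$ occurs at most $2(b+1)q$ times. Replace each occurrence by the average of $(\varphi_1,\dots,\varphi_m)(X_{i,t})$ over its own block of $b$ samples, and call the result $\widehat P_{i,v,p}$. The blocks are disjoint and omit $X_{i,T}$, which is possible when $T>2b(b+1)q$. Put
$$\widehat S_{v,p}\doteq\frac1I\sum_i\widehat P_{i,v,p},\qquad\widehat Y_{v,p}\doteq\frac1I\sum_i\widehat P_{i,v,p}\sum_{j\le J}\varphi_j(X_{i,T})\,\varphi_j .$$
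We *accept* a pair $z=(v,\lambda)$, with $v\in U$ and real $\lambda=(\lambda_p)_{|p|\le q}$, if
$$\|\lambda\|_1\le I^\eta,\qquad\max_{|p'|\le q}\Big|h^{|p'|}\sum_p\lambda_p\widehat S_{v,p+p'}-\mathbf 1\{p'=0\}\Big|\le I^{-1/2+3\eta}.\tag{3}$$
An accepted pair gives the density estimate $\hat f_z\doteq\sum_p\lambda_p\widehat Y_{v,p}$, computed with $J=\lceil I^{d/(2s+d)}\rceil$. Let $\widehat M$ be the set of these estimates.

For the divergences, form the averages $\widehat Y_{v,p}$ separately over two halves of the groups, now with $J=\lceil I^{2d/(4s+d)}\rceil$. This gives $\hat f'_z$ and $\hat f''_z$, and we set
$$\widehat L^2(z,\tilde z)\doteq\langle\hat f'_z-\hat f'_{\tilde z},\ \hat f''_z-\hat f''_{\tilde z}\rangle .$$

**Theorem 3** (Logarithmic groups). *Let $m$, and then $b$, be large enough in terms of $\mathcal C$ and $\eta$. There are constants $A$ and $I_0$ such that the following holds for all $(f,\mu)\in\mathcal C$, $I\ge I_0$ and $T\ge A\log I$. With probability at least $1-I^{-\eta}$, there is a map $z\mapsto f_z$ from the accepted pairs onto $M$ such that, for all accepted $z,\tilde z$,*
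$$\|\hat f_z-f_z\|\le I^{-\gamma_H+5\eta},\qquad\big|\widehat L^2(z,\tilde z)-\|f_z-f_{\tilde z}\|^2\big|\le I^{-\gamma_L+5\eta}.$$
*In particular, $d_H(\widehat M,M)\le I^{-\gamma_H+5\eta}$.*

Thus, for any $\eta'>0$, accuracy $\varepsilon$ is reached with $O(\varepsilon^{-2-d/s-\eta'})$ groups of size $O(\log(1/\varepsilon))$. Since $\gamma_L>\gamma_H$, the divergences are learned faster than the densities.

### 3.2 Groups of Size Three

Here we take
$$N\doteq\lceil(\log I)^{C_0}\rceil,\qquad u\doteq(u_1,\dots,u_N),\qquad\epsilon\doteq(100\log I/I)^{1/4},$$
and we use the empirical third moments
$$\widehat S_{jj'l}\doteq\frac1I\sum_i\varphi_j(X_{i,1})\varphi_{j'}(X_{i,2})\varphi_l(X_{i,3}).$$
We accept $v\in[-2,2]^N$ with $v_1=1$ if some $w\in\mathbb R^N$ satisfies
$$\|w\|\le N/\epsilon,\qquad\max_{j,j'\le N}\Big|v_jv_{j'}-\sum_{l\le N}\widehat S_{jj'l}\,w_l\Big|\le N\epsilon.\tag{4}$$
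For each $j\le I$, let $\hat\beta_j$ be the shortest $\beta\in\mathbb R^N$ such that
$$\max_{l\le N}\Big|\widehat S_{jl1}-\sum_{j'\le N}\beta_{j'}\widehat S_{j'l1}\Big|\le N\epsilon^2,\tag{5}$$
or zero if there is none. The estimate is
$$\widetilde M\doteq\Big\{\sum_{j\le I}(\hat\beta_j\cdot v)\,\varphi_j:\ v\text{ is accepted}\Big\}.$$

**Theorem 4** (Three samples). *Let $C_0$ be large enough in terms of $\mathcal C_\kappa$. There are constants $C_1$ and $I_0$ such that for all $(f,\mu)\in\mathcal C_\kappa$, $I\ge I_0$ and $T\ge3$, with probability at least $1-I^{-2}$,*
$$d_H(\widetilde M,M)\le(\log I)^{C_1}\,I^{-\min\{1/4,\,\gamma_H\}}.$$

**Theorem 5** (Almost every family is nondegenerate). *Let $\kappa\ge3+n(5+s/d)$. For every $\sigma>0$ there is a random perturbation $\xi$, with compactly supported law and $\|\xi\|_*\le C\sigma$, such that for every family $f$, the family $f+\xi$ violates (2) with probability at most $C/(\sigma B)$. Here $C$ depends only on $n,s,d$.*

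Almost surely, then, $f+\xi$ satisfies (2) for some $B$. This is "almost every" in the sense of prevalence (Hunt et al., 1992). If $f$ satisfies (A1)–(A2) and is bounded away from zero on $\Theta$, then so does $f+\xi$ for small $\sigma$, with $2B$ in place of $B$.

### 3.3 Optimality

We call an error *unavoidable* over a class if every estimator makes at least that error, with probability at least $1/4$, for some member of the class. Several of our lower bounds hold even for estimating the single number $\operatorname{diam}M$. They therefore apply to the Hausdorff distance, to the divergences, and to every form of embedding.

**Theorem 6** (Lower bounds). *Let $\Theta=\mathbb T^r$ and $n=r$, and let $\kappa$, and then $B$, be large enough. There are $c,C>0$ such that the following errors are unavoidable for all $I$ and $T$.*

- *(a) Over $\mathcal C$: the error $ce^{-aT}$ for the diameter.*
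- *(b) Over $\mathcal C_\kappa$: the error $C^{-T}I^{-1/4}$ for the diameter, and the error $c$ if $T\le2$.*
- *(c) Over $\mathcal C_\kappa$: the error $c(IT)^{-\gamma_H}$ in Hausdorff distance. Over $\mathcal C$: the error $c(IT)^{-\gamma_L}$ for the diameter.*

Theorems 3, 4 and 6 together give the table in Section 1.

## 4 Convergence Proofs

The constants $c,C>0$ may change from line to line. They depend only on the class and on $m$, and never on $b$, $N$ or $I$. We always assume that $I$ is large.

### 4.1 Local Coordinates and Polynomial Inequalities

**Lemma 7** (Local coordinates). *Let $u=(u_1,\dots,u_m)$ with $m$ large enough. There is a constant $\rho>0$ with the following property. For each $\theta_0\in\Theta$ there are a linear map $\tau:\mathbb R^m\to\mathbb R^r$ of norm one and a holomorphic map $\psi$ from $\{y\in\mathbb C^r:\|y\|<\rho\}$ into the strip, which sends real points to $\Theta$ and $0$ to $\theta_0$. With $t(\theta)\doteq\tau(u(\theta)-u(\theta_0))$, they satisfy:*

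- *(i) $t(\psi(y))=y$ and $\|u(\psi(y))-u(\theta_0)\|\le C\|y\|$;*
- *(ii) if $\theta\in\Theta$ and $\|u(\theta)-u(\theta_0)\|<\rho$, then $\theta=\psi(t(\theta))$;*
- *(iii) $\mu$ is at least $c$ times the image under $\psi$ of Lebesgue measure on the real ball.*

*Proof.* By (A1), the tail $\sum_{j>m}u_j(\theta)\varphi_j$ is $Cm^{-s/d}$-Lipschitz in $\theta$. So for large $m$, the map $u$ satisfies (A2) with $2B$ in place of $B$. Let $\tau$ be the orthogonal projection onto the tangent space of $u(\Theta)$ at $u(\theta_0)$.

By compactness, $\Theta$ has an analytic chart at $\theta_0$ with uniform size and bounds. In this chart, $t$ is holomorphic and bounded on a complex ball of fixed radius, and its derivative at the center has a uniformly bounded inverse. The inverse function theorem gives $\psi$ and (i) with uniform constants, and shows that $t$ is injective on a neighborhood of fixed size. After shrinking $\rho$, the lower Lipschitz bound puts every $\theta$ of (ii) in that neighborhood. Finally, (iii) follows from (A3), because $t$ is Lipschitz. ∎

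We also need two standard facts, both valid for functions with values in a Hilbert space. First, if $Q$ is a polynomial of degree at most $k$ on a cube in $\mathbb R^l$, its Legendre expansion and the Cauchy–Schwarz inequality give
$$\sup\|Q\|^2\le(k+1)^{2l}\cdot\big(\text{average of }\|Q\|^2\text{ over the cube}\big).\tag{6}$$
Second, let $G$ be holomorphic and bounded by $L$ on a complex ball of radius $R$ about the origin. Let $G_q$ be its Taylor polynomial of degree $q\ge1$. By Cauchy's estimates,
$$\|G(y)-G_q(y)\|\le2L(\|y\|/R)^{q+1}\qquad(\|y\|\le R/2),\tag{7}$$
and the norms of the coefficients of $G_q$ sum to at most $LC^q$, where $C$ depends on $R$ and the dimension.

### 4.2 Proof of Theorem 3

The proof loses finitely many factors of the form $C^q$. Since $C^q\le C\,I^{\log C/\log(1/h)}$, we can fix $b$ so large that each is at most $I^{\eta/4}$ and that $h\sqrt r<\rho$. At the same time $h^q\le1/I$, and the estimator uses $O(\log I)$ samples per group.

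**Step 1: the window.** For $\theta\in\Theta$ and $v\in U$, write $x\doteq\|u(\theta)-v\|$. Since $x^2\le16m$ and $bh^2=1$,
$$\exp\Big(-\frac{q(x/h)^2}{16m}\Big)\le P_{v,0}\le\exp\Big(-\frac{q(x/h)^2}{32m}\Big).\tag{8}$$
Hence $P_{v,0}\,(2+x/h)^{2q+1}\le C^q$. For $W\doteq\sum_{|p|\le q}\lambda_pP_{v,p}$, this gives
$$|W|\,x^{q+1}\le\|\lambda\|_1\,C^qh^{q+1}\le\|\lambda\|_1\,C^q/I\qquad\text{on }\Theta.\tag{9}$$

**Step 2: the sampling errors.** Given $\theta_i=\theta$, the factors of $\widehat P_{i,v,p}$ are independent and unbiased. Each of the $bq$ window factors has mean at least $1/2$ and variance at most $Ch^2$. Each monomial factor has second moment at most $2+x^2/h^2$. Therefore
$$\mathbb E\big[\widehat P_{i,v,p}^2\mid\theta_i=\theta\big]\le P_{v,0}^2\,(1+Ch^2)^{bq}\,(2+x^2/h^2)^{2q}\le C^q .$$
Let $\Pi_J$ be the projection onto the span of $\varphi_1,\dots,\varphi_J$, and put
$$S_{v,p}\doteq\int P_{v,p}\,\mathrm d\mu,\qquad Y_{v,p}\doteq\Pi_J\int P_{v,p}\,f_\theta\,\mathrm d\mu .$$
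Then $\widehat S_{v,p}$ and $\widehat Y_{v,p}$ are unbiased for these quantities, with mean squared errors at most $C^q/I$ and $C^qJ/I$.

The half-sample versions $\widehat Y'$ and $\widehat Y''$ are independent, and their means have norm at most $C^q$. Since $f_\theta\le B$ and $X_{i,T}$ lies in no block, their covariance operators have norm at most $C^q/I$ and rank at most $J$. So $\langle\widehat Y'_{v,p},\widehat Y''_{\tilde v,\tilde p}\rangle$ estimates $\langle Y_{v,p},Y_{\tilde v,\tilde p}\rangle$ with mean squared error at most $C^q(1/I+J/I^2)$.

Each of these three errors is a polynomial of degree $O(\log I)$ in $v$ or in $(v,\tilde v)$, and there are at most $C^q$ multi-indices. We apply (6), take expectations, and use Markov's inequality. With probability at least $1-I^{-\eta}$, the three errors are at most
$$I^{\eta-1/2},\qquad I^\eta\sqrt{J/I},\qquad I^\eta\big(I^{-1/2}+\sqrt J/I\big),\tag{10}$$
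simultaneously for all $v,\tilde v,p,\tilde p$. We work on this event.

**Step 3: every point of the manifold is accepted.** Fix $\theta_0\in\Theta$ and $v=u(\theta_0)$, and take $t,\psi$ from Lemma 7. On the real polynomials of degree at most $q$ in $r$ variables, define
$$(Q,Q')\doteq\int P_{v,0}\;Q(t/h)\,Q'(t/h)\,\mathrm d\mu .$$
Let $|Q|$ be the sum of the absolute values of the coefficients of $Q$. By (i) and (8), we have $P_{v,0}\ge C^{-q}$ on $\psi([-h,h]^r)$. So (iii) gives
$$(Q,Q)\ge C^{-q}h^r\int_{[-1,1]^r}Q^2\ge C^{-q}h^r|Q|^2 .$$
The last step holds because there are at most $C^q$ orthonormal Legendre polynomials of degree at most $q$, each with coefficient sum at most $C^q$.

Let $Q_*$ represent evaluation at $0$ in this inner product. Then $(Q_*,Q_*)=Q_*(0)\le|Q_*|$, so $|Q_*|\le C^qh^{-r}$. Since $t=\tau(u-v)$, the weight $W\doteq P_{v,0}\,Q_*(t/h)$ has the form $\sum_p\lambda_pP_{v,p}$ with $\|\lambda\|_1\le C^qh^{-r}\le I^\eta$. By construction,
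$$\int W\,Q(t)\,\mathrm d\mu=Q(0)\qquad\text{whenever }\deg Q\le q .$$

Let $|p'|\le q$, and let $Q$ be the Taylor polynomial of degree $q$ of $y\mapsto(u(\psi(y))-v)^{p'}$. Then
$$|(u-v)^{p'}-Q(t)|\le C^qx^{q+1}\qquad\text{on }\Theta .$$
For $x<\rho/4$ this follows from (ii) and (7). For $x\ge\rho/4$ it holds because both terms on the left are at most $C^q$. Since $Q(0)=\mathbf 1\{p'=0\}$, (9) yields
$$\Big|\int W\,(u-v)^{p'}\,\mathrm d\mu-\mathbf 1\{p'=0\}\Big|\le C^qI^{\eta-1}.$$
This integral equals $h^{|p'|}\sum_p\lambda_pS_{v,p+p'}$. By (10), the maximum in (3) is at most $2I^{-1/2+2\eta}$, so $(v,\lambda)$ is accepted.

**Step 4: every accepted pair points to the manifold.** Let $z=(v,\lambda)$ be accepted, with weight $W$. By (3) and (10),
$$\Big|\int W\,(u-v)^{p'}\,\mathrm d\mu-\mathbf 1\{p'=0\}\Big|\le2I^{-1/2+3\eta}\qquad(|p'|\le q).\tag{11}$$
Let $\theta_0$ minimize $x$ over $\Theta$. Then $\|u(\theta_0)-v\|<\rho/2$. Otherwise (9) would give $|W|\le C^qI^{\eta-1}$ on $\Theta$, contradicting (11) for $p'=0$.

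With $\tau,\psi$ taken at $\theta_0$, define
$$G(y)\doteq f_{\psi(\tau(v+y-u(\theta_0)))}\qquad(y\in\mathbb C^m,\ \|y\|<\rho/2).$$
This function is holomorphic and bounded by $B$ in $L_2$. Set $f_z\doteq G(0)\in M$. If $v=u(\theta_0)$, then $f_z=f_{\theta_0}$, so Step 3 shows that $z\mapsto f_z$ is onto $M$.

By (ii), $G(u(\theta)-v)=f_\theta$ when $x<\rho/4$. Arguing as in Step 3, we get $\|f_\theta-G_q(u(\theta)-v)\|\le C^qx^{q+1}$ on all of $\Theta$. We integrate against $W\,\mathrm d\mu$, using (9) for the remainder and (11) for each monomial of $G_q$. This gives
$$\Big\|\int Wf_\theta\,\mathrm d\mu-f_z\Big\|\le C^qI^{-1/2+3\eta}\le I^{-1/2+4\eta}.\tag{12}$$

**Step 5: the rates.** By (A1), $\|f_z-\Pi_Jf_z\|\le BJ^{-s/d}$. Together with (10) and (12), this gives
$$\|\hat f_z-f_z\|\le I^{2\eta}\sqrt{J/I}+I^{-1/2+4\eta}+BJ^{-s/d},$$
$$\big|\langle\hat f'_z,\hat f''_{\tilde z}\rangle-\langle f_z,f_{\tilde z}\rangle\big|\le I^{3\eta}\big(I^{-1/2}+\sqrt J/I\big)+CI^{-1/2+4\eta}+B^2J^{-2s/d}.$$
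Substituting the two choices of $J$, and expanding $\widehat L^2$ into four inner products, proves the theorem. ∎

*Remark (computation).* For each $v$, (3) is a linear program. By Markov's inequality for derivatives of polynomials, $\widehat S_{v,p}$ is $I^\eta$-Lipschitz in $v$ on the event (10). So the pairs of Step 3 remain accepted when $v$ is rounded to a grid of mesh $1/I$, and $f_z$ then moves by $O(1/I)$. Keeping one feasible $\lambda$ per grid point gives the same rates in time polynomial in $I$.

### 4.3 Proof of Theorem 4

Now $u=(u_1,\dots,u_N)$. By (A1), $\|\beta\cdot u\|_{\mathcal A}\le B\|\beta\|$ for all $\beta\in\mathbb C^N$, where the dot product is bilinear. We write $\Lambda$ for any factor $C(\log I)^C$ that does not depend on $N$, and we choose $C_0$ so large that each such factor below is at most $N^{1/4}$. The symbol $\lesssim$ hides powers of $\log I$, including powers of $N$.

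**Lemma 8.** *For $g\in\mathcal A$, we have $\sup_\Theta|g|\le\Lambda\big(\|g\|_{L_2(\mu)}+\|g\|_{\mathcal A}/I\big)$.*

*Proof.* Take $\psi$ from Lemma 7 at any point of $\Theta$, with a fixed $m$. By (7), the Taylor polynomial of $g\circ\psi$ of degree $\lceil\log_2I\rceil$ is within $\|g\|_{\mathcal A}/I$ of $g\circ\psi$ on the ball of radius $\rho/2$. Apply (6) on a fixed real cube centered at $0$ inside this ball, and use (iii). ∎

**Lemma 9** (Linear representation). *For each $g\in\mathcal A$ there is $\beta\in\mathbb C^N$, real if $g$ is real, with $\|\beta\|\le\Lambda\|g\|_{\mathcal A}$ and $\sup_{\mathbb T^n}|\beta\cdot u-g|\le\Lambda\|g\|_{\mathcal A}/I$.*

*Proof.* Let $D=\lceil a^{-1}\log I\rceil$, and let $\bar c_k\in\mathbb C^N$ list the first $N$ coefficients of $c_k$. Dropping the other coefficients changes the left side of (2) by at most $BN^{-s/d}\max_k|x_k|$. So for large $C_0$, (2) holds for the $\bar c_k$ at this $D$, with $2B$ in place of $B$.

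The linear functional that maps $\bar c_k$ to $g_k$, for $0<|k|\le D$, therefore has norm at most $2BD^\kappa\|g\|_{\mathcal A}$. Let $\beta$ represent it. Since $u_1\equiv1$, we can also match the constant term of $g$ by changing $\beta_1$ by at most $\|g\|_{\mathcal A}+B\|\beta\|$. Now $\beta\cdot u-g$ has no frequency with $|k|\le D$, so its supremum is at most $e^{-aD}\|\beta\cdot u-g\|_{\mathcal A}$. If $g$ is real, take the real part of $\beta$. ∎

By Hoeffding's inequality, with probability at least $1-I^{-2}$ we have $|\widehat S_{jj'l}-\int u_ju_{j'}u_l\,\mathrm d\mu|\le\epsilon^2$ for all indices up to $I$. We work on this event. Put $\Sigma\doteq\int uu^\top\mathrm d\mu$, and note that $1/I\le\epsilon^2$.

**Step 1: $u(\theta)$ is accepted for every $\theta\in\Theta$.** Let $w\doteq(\Sigma+\epsilon^2\,\mathrm{Id})^{-1}u(\theta)$ and
$$E^2\doteq w\cdot u(\theta)=\|w\cdot u\|_{L_2(\mu)}^2+\epsilon^2\|w\|^2 .$$
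Lemma 8, applied to $w\cdot u$, gives $E^2\le\Lambda E$. Hence $\|w\cdot u\|_{L_2(\mu)}\le\Lambda$ and $\|w\|\le\Lambda/\epsilon$. For every $\beta$,
$$\beta\cdot u(\theta)-\int(w\cdot u)(\beta\cdot u)\,\mathrm d\mu=\epsilon^2\,\beta\cdot w .$$
Take $\beta$ from Lemma 9 for $g=u_ju_{j'}$, whose norm is at most $B^2$. We obtain
$$\Big|u_j(\theta)u_{j'}(\theta)-\int(w\cdot u)\,u_ju_{j'}\,\mathrm d\mu\Big|\le\Lambda\epsilon .$$
Passing to empirical moments adds at most $\epsilon^2\sqrt N\|w\|\le\Lambda\sqrt N\epsilon$. So (4) holds.

**Step 2: every accepted $v$ satisfies $\|v-u(\theta)\|\lesssim\epsilon$ for some $\theta\in\Theta$.** Let $w$ satisfy (4), and define $\ell(g)\doteq\int(w\cdot u)\,g\,\mathrm d\mu$. Then
$$|\ell(g)|\lesssim\epsilon^{-1}\sup\nolimits_\Theta|g|,\qquad|\ell(u_ju_{j'})-v_jv_{j'}|\lesssim\epsilon .$$
In particular, $|\ell(u_j)-v_j|\lesssim\epsilon$ and $|\ell(1)-1|\lesssim\epsilon$.

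If $\beta,\beta'$ represent $g,g'$ as in Lemma 9, these bounds give
$$|\ell(g)-\beta\cdot v|\lesssim\epsilon\|g\|_{\mathcal A},\qquad|\ell(gg')-(\beta\cdot v)(\beta'\cdot v)|\lesssim\epsilon\|g\|_{\mathcal A}\|g'\|_{\mathcal A}.$$
Since $\|v\|\le2\sqrt N$, it follows that $\ell$ is bounded and approximately multiplicative:
$$|\ell(g)|\lesssim\|g\|_{\mathcal A},\qquad|\ell(gg')-\ell(g)\ell(g')|\lesssim\epsilon\|g\|_{\mathcal A}\|g'\|_{\mathcal A}.\tag{13}$$

Let $\zeta_l(\theta)\doteq e^{\mathrm i\theta_l}$. Because $w\cdot u$ is real, $\ell(\zeta_l^{-1})=\overline{\ell(\zeta_l)}$. So (13) gives $\big||\ell(\zeta_l)|^2-1\big|\lesssim\epsilon$. Hence there is $\theta^*\in\mathbb T^n$ with $|\ell(\zeta_l^{\pm1})-\zeta_l(\theta^*)^{\pm1}|\lesssim\epsilon$ for all $l$. By (13) again,
$$\big|\ell(\zeta_l^{\pm1}g)-\zeta_l(\theta^*)^{\pm1}\ell(g)\big|\lesssim\epsilon\|g\|_{\mathcal A}.$$
We build $e^{\mathrm ik\cdot\theta}$ from the constant $1$ by $|k|$ such multiplications. The numbers $\zeta_l(\theta^*)$ have modulus one, so the errors only add. Uniformly in $k$,
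$$\big|\ell(e^{\mathrm ik\cdot\theta})-e^{\mathrm ik\cdot\theta^*}\big|\lesssim\epsilon\sum_{j=0}^{|k|}e^{aj}\lesssim\epsilon\,e^{a|k|}.$$
This exponential growth reflects the ill-posedness of the problem. It is exactly offset by the decay of the Fourier coefficients of functions in $\mathcal A$. Summing over $k$ gives
$$|\ell(g)-g(\theta^*)|\lesssim\epsilon\|g\|_{\mathcal A}\qquad(g\in\mathcal A).$$
Since $\ell(F_l)=0$, inequality (1) provides $\theta\in\Theta$ with $\mathrm{dist}(\theta,\theta^*)\lesssim\epsilon$. Taking $g=u_j$, which is Lipschitz, completes the step.

**Step 3: from $N$ coefficients to the density.** Put $\nu_j\doteq\|u_j\|_{\mathcal A}$ for all $j\ge1$. By (A1) and Minkowski's inequality,
$$\sum_jj^{2s/d}\nu_j^2\le B^2.\tag{14}$$
For $j\le I$, let $\beta_j$ represent $u_j$ as in Lemma 9. For $\beta=\beta_j$, the left side of (5) is at most $\Lambda\sqrt N\epsilon^2$, so $\beta_j$ is feasible. Thus $\|\hat\beta_j\|\le\|\beta_j\|\lesssim\nu_j$.

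The difference $\Delta\doteq\hat\beta_j-\beta_j$ satisfies $\|\Delta\|\lesssim\nu_j$. Since both vectors are feasible, it also satisfies $\|\Sigma\Delta\|\lesssim\epsilon^2$. Hence $\|\Delta\cdot u\|_{L_2(\mu)}^2=\Delta^\top\Sigma\Delta\lesssim\epsilon^2\nu_j$. Lemma 8 and the trivial bound $|\Delta\cdot u|\le B\|\Delta\|$ now give
$$\sup\nolimits_\Theta|\Delta\cdot u|^2\lesssim\min\{\epsilon^2\nu_j,\ \nu_j^2\}.$$
Consequently, if $\theta\in\Theta$ and $\|v-u(\theta)\|\lesssim\epsilon$, then
$$|\hat\beta_j\cdot v-u_j(\theta)|^2\lesssim\epsilon^2\nu_j^2+\min\{\epsilon^2\nu_j,\ \nu_j^2\}.$$
Sum over $j$ and split the sum at $J=\lceil I^{d/(2s+d)}\rceil$. By (14) and the Cauchy–Schwarz inequality,
$$\Big\|\sum_{j\le I}(\hat\beta_j\cdot v)\varphi_j-f_\theta\Big\|^2\lesssim\epsilon^2\sum_{j\le J}\nu_j+\sum_{j>J}\nu_j^2\lesssim I^{-1/2}J^{(1/2-s/d)_+}+J^{-2s/d}\lesssim I^{-2\min\{1/4,\gamma_H\}}.$$
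Steps 1 and 2 give the two directions of the Hausdorff bound. ∎

### 4.4 Proof of Theorem 5

Let $\mathcal K$ contain one element of each pair $\pm k\ne0$. Call the real and imaginary parts of $e^{a|k|}c_k$, for $k\in\mathcal K$, the *columns* of the family. The perturbation $\xi$ adds to each column of frequency $k$ an independent copy of
$$\sigma|k|^{-n-1}\sum_{j\ge2}j^{-2-s/d}\,V_j\,\varphi_j,$$
where the $V_j$ are independent and uniform on $[-1,1]$. The resulting series converges absolutely and uniformly in $\|\cdot\|_*$. So the law of $\xi$ has compact support, and $\|\xi\|_*\le C\sigma$.

Fix $D$. There are $L\le(3D)^n$ columns with $|k|\le D$. The sum in (2) is a complex combination of them, with some coefficient of modulus at least $\max_k|x_k|$. So (2) holds at this $D$ if each column is at distance at least $B^{-1}D^{-\kappa}$ from the span of the others.

Condition on all columns but one. Some unit vector in the span of $\varphi_2,\dots,\varphi_{L+1}$ is orthogonal to the $L-1$ fixed columns, and one of its coordinates has modulus at least $L^{-1/2}$. Condition also on all the $V_j$ of the remaining column except the one at that coordinate. The inner product of this column with the unit vector is then uniform on an interval of half-length at least $\sigma D^{-n-1}(L+1)^{-5/2-s/d}$.

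A union bound over the columns shows that (2) fails at $D$ with probability at most $C(\sigma B)^{-1}D^{1+n(9/2+s/d)-\kappa}$. The exponent is at most $-2$, so summing over $D$ finishes the proof. ∎

## 5 Lower Bound Proofs

Here $\mu$ is uniform on $\mathbb T^r$. Fix a smooth function of integral zero with compact support in $(0,1)^d$. A *bump* is a copy of it, rescaled to a subcube and normalized in $L_2$. Let $\chi_0,\chi_1,\dots$ be bumps on disjoint cubes of sides $c(j+1)^{-2}$ in the half $\{x_1<1/2\}$. They are orthonormal, and $\|\chi_j\|_{H^s}+\|\chi_j\|_\infty\le C(j+1)^{2s+d}$.

The amplitudes $\delta,\delta'$ below are small constants, so that all densities lie in $[1/2,3/2]$. We use the two-point principle: if two data laws are within total variation $1/2$, then half the difference between the two diameters is unavoidable.

### 5.1 Proof of Theorem 6(a)

Let $K\in\{T,T+1\}$ be odd. Put $\varepsilon=ce^{-aK}$, with $c$ so small that $\varepsilon\le1/(3K^2)$ for every $K$. Consider
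$$f^\pm_\theta=1+\delta\Big[(2\cos\theta_1\pm\varepsilon\cos K\theta_1)\chi_0+\sin\theta_1\,\chi_1+\sum_{l=2}^r(\cos\theta_l\,\chi_{2l}+\sin\theta_l\,\chi_{2l+1})\Big].\tag{15}$$
Both families belong to $\mathcal C$.

Expand the density $\int\prod_{t\le T}f^\pm_\theta(x_t)\,\mathrm d\mu$ of a group in powers of $\varepsilon$. An odd power of $\cos K\theta_1$ contains only frequencies of modulus at least $K$. The remaining factors have total degree at most $T-1<K$ in $\theta_1$. So all odd terms vanish, and the two families produce the same data law.

Both manifolds are symmetric about the constant function $1$. Their squared diameters are therefore $4\delta^2(r-1+\max_yR_\pm(y))$, where
$$R_\pm(y)=4-3\sin^2y\pm4\varepsilon\cos y\cos Ky+\varepsilon^2\cos^2Ky .$$
We have $R_+(0)\ge4+4\varepsilon$. On the other hand, $R_-\le4$ everywhere. Indeed, within distance $1/K$ of $\pi\mathbb Z$ we have $\cos y\cos Ky\ge1/4$, and elsewhere $3\sin^2y\ge2/K^2\ge5\varepsilon$. So the diameters differ by at least $c\varepsilon$. ∎

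### 5.2 Proof of Theorem 6(b)

Let $j(k)\le C|k|^r$ enumerate $\mathcal K$ in order of increasing $|k|$. Put $H(y)=\cos y+\cos3y$ and
$$f_\theta=1+\delta H(\theta_1)\chi_0+g_\theta,\qquad g_\theta=\delta'\sum_{k\in\mathcal K}\frac{\cos(k\cdot\theta)\chi_{2j(k)-1}+\sin(k\cdot\theta)\chi_{2j(k)}}{e^{a|k|}\,|k|^{\kappa}}.\tag{16}$$
For large $\kappa$, the norm $\|f\|_*$ is finite. Choose $\delta'$ so that $\|g_\theta\|\le\delta/4$. By orthogonality, the term $g_\theta$ alone ensures (A2) and (2) for large $B$, whatever the coefficient of $\chi_0$ is. The diameter is at least $4\delta$.

*Two samples.* The density of a group of two is $\sum_kc_k(x_1)c_{-k}(x_2)$. It does not change when we reverse the signs of $c_k$ for $k=\pm(3,0,\dots,0)$, and the new family is still in $\mathcal C_\kappa$. Since $|\cos y-\cos3y|\le1.54$, the new diameter is at most $3.58\,\delta$. This proves the claim for $T\le2$.

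*General $T$.* Let $\theta,\theta'$ attain the diameter of (16). Then $H(\theta_1)\ne H(\theta'_1)$, and we may assume $H(\theta_1)>H(\theta'_1)$. Among any two consecutive integers there is a $K$ with $|e^{\mathrm iK(\theta_1-\theta_1')}-1|\ge c$. For this $K$, some phase $\omega$ gives
$$\cos(K\theta_1+\omega)-\cos(K\theta'_1+\omega)\ge c .$$
Put $\varepsilon=e^{-aK}$ and replace $H(y)$ by $H(y)+\varepsilon\cos(Ky+\omega)$. The new family is in $\mathcal C_\kappa$, and its diameter is larger by at least $c\varepsilon$.

Expand the new density of a group in powers of $\varepsilon$. The terms of order two and higher total at most $C^T\varepsilon^2$. Each of the $T$ linear terms has the form
$$\varepsilon\delta\,\chi_0(x_t)\int\cos(K\theta_1+\omega)\prod_{t'\ne t}f_\theta(x_{t'})\,\mathrm d\mu .$$
The product has $\mathcal A$-norm at most $B^{T-1}$, so the integral has modulus at most $B^{T-1}e^{-aK}=B^{T-1}\varepsilon$.

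Thus the two group densities differ by at most $C^T\varepsilon^2$. They are at least $2^{-T}$, so their $\chi^2$ divergence is at most $C^T\varepsilon^4$. Choose $K$ so that $\varepsilon$ is within a constant factor of $C_2^{-T}I^{-1/4}$, with $C_2$ large. The laws of $I$ groups are then within total variation $1/2$. ∎

### 5.3 Proof of Theorem 6(c)

Both bounds follow classical arguments and hold even if the $\theta_i$ are revealed. Take $J$ bumps $\tilde\chi_j$ on disjoint cubes of side $cJ^{-1/d}$ in $\{x_1>1/2\}$. For $\sigma\in\{\pm1\}^J$, put
$$G_\sigma\doteq c_0\,J^{-1/2-s/d}\sum_j\sigma_j\tilde\chi_j,$$
with $c_0$ small. Then $\|G_\sigma\|=c_0J^{-s/d}$ and $\|G_\sigma\|_{H^s}+\|G_\sigma\|_\infty\le Cc_0$. The Sobolev bound follows by differentiation for integer $s$, and by interpolation in general.

*Hausdorff distance.* Add $G_\sigma$ to (16). This keeps the family in $\mathcal C_\kappa$ and translates $M$. Two translates are at Hausdorff distance $\|G_\sigma-G_{\sigma'}\|$, and the Kullback–Leibler divergence between their data laws is at most $Cc_0^2\,IT\,J^{-2s/d}$. Take $J\asymp(IT)^{d/(2s+d)}$. The Varshamov–Gilbert bound and Fano's method (Tsybakov, 2009, Chapter 2) then make the error $cJ^{-s/d}$ unavoidable.

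*Diameter.* Take (15) with $\varepsilon=0$, and add $\delta\cos\theta_1\,G_\sigma$. This raises the squared diameter by $4\delta^2c_0^2J^{-2s/d}$. Following Ingster (1987), let $\sigma$ be uniformly random. Given the $\theta_i$, the likelihood ratio of the mixture against the unperturbed family has second moment
$$\mathbb E_{\sigma,\sigma'}\prod_{i,t}\Big(1+\sum_j\sigma_j\sigma'_j\,a_{ij}\Big)\le\prod_j\cosh\Big(T\sum_ia_{ij}\Big),\qquad0\le a_{ij}\le Cc_0^2J^{-1-2s/d}.$$
For $J\asymp(IT)^{2d/(4s+d)}$ this is at most $\exp(Cc_0^4)$, so the error $c(IT)^{-4s/(4s+d)}$ is unavoidable.

Finally, use $c_0(IT)^{-1/2}\chi_0$ in place of $G_\sigma$. The diameter changes by at least $c(IT)^{-1/2}$, and the Kullback–Leibler divergence is at most $Cc_0^2$. ∎

### 5.4 Why the Manifold Must Be Closed

Let $r=1$. Let $\Gamma$ be an arc of length $1/(2K)$, and let $\Pi$ be the projection onto the frequencies $|k|\le K$. The map $g\mapsto\Pi(\mathbf 1_\Gamma g)$ has norm at most $1/4$ in the supremum norm. So the equation $g=\Pi(\mathbf 1_\Gamma(1+g))$ has a real solution with $|g|\le1/3$.

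The function $\varrho=(1+g)\mathbf 1_{\Gamma^c}$ satisfies $\Pi\varrho=1$. It is therefore a probability density with respect to $\mu$ that vanishes on $\Gamma$ and is at least $2/3$ elsewhere. Replacing $\mu$ by $\varrho\mu$ changes the density of a group by at most $B^Te^{-aK}$, which is undetectable for a suitable $K\asymp T+\log I$.

Hence a Hausdorff error of order $1/(T+\log I)$ is unavoidable once boundaries are allowed. In particular, the rates above cannot be obtained from a general method for estimating the support of a mixing law.

## 6 Discussion and Conclusion

We determined how large the groups must be for learning a closed analytic manifold of densities. Logarithmic groups are necessary in the worst case. They are also sufficient to learn the whole manifold at nearly the rate of a single density, and all its $L_2$ divergences at nearly the rate of a single divergence. For almost every manifold three samples are enough, at the price of capping the exponent at $1/4$. When $s\le d/2$, this cap costs nothing.

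These results concern the population of distributions. A small group still cannot be located precisely on the manifold, although locating it becomes a parametric problem once the manifold is known. Our estimators also differ from the nearest neighbor estimators of Póczos et al. (2011), whose rates we have not studied.

Several questions remain open. We do not know the exact exponent when $T/\log I$ tends to a positive constant, or whether the three-sample rate can be attained in polynomial time. For Rényi divergences we proved only the Hausdorff rate, and a faster one may be possible.

## References

Aamari, E. and Levrard, C. (2019). Nonasymptotic rates for manifold, tangent space and curvature estimation. *Ann. Statist.* 47.

Allman, E., Matias, C. and Rhodes, J. (2009). Identifiability of parameters in latent structure models with many observed variables. *Ann. Statist.* 37.

Berrett, T. and Samworth, R. (2023). Efficient functional estimation and the super-oracle phenomenon. *Ann. Statist.* 51.

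Bhaskara, A., Charikar, M., Moitra, A. and Vijayaraghavan, A. (2014). Smoothed analysis of tensor decompositions. *STOC*.

Bickel, P. and Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā A* 50.

Capitao-Miniconi, J., Gassiat, É. and Lehéricy, L. (2023). Support and distribution inference from noisy data. arXiv:2304.09452.

Cartan, H. (1957). Variétés analytiques réelles et variétés analytiques complexes. *Bull. Soc. Math. France* 85.

Carter, K., Raich, R., Finn, W. and Hero, A. (2009). FINE: Fisher information nonparametric embedding. *IEEE Trans. PAMI* 31.

Colton, D. and Kirsch, A. (1996). A simple method for solving inverse scattering problems in the resonance region. *Inverse Problems* 12.

Delaigle, A., Fan, J. and Carroll, R. (2009). A design-adaptive local polynomial estimator for the errors-in-variables problem. *JASA* 104.

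Fan, J., Ke, Z. T. and Shi, Z. (2026). Optimal demixing of nonparametric densities. arXiv:2603.27457.

Genovese, C., Perone-Pacifico, M., Verdinelli, I. and Wasserman, L. (2012). Manifold estimation and singular deconvolution under Hausdorff loss. *Ann. Statist.* 40.

Hu, Y. and Schennach, S. (2008). Instrumental variable treatment of nonclassical measurement error models. *Econometrica* 76.

Hunt, B., Sauer, T. and Yorke, J. (1992). Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces. *Bull. AMS* 27.

Ingster, Yu. (1987). Minimax testing of nonparametric hypotheses on a distribution density in the $L_p$ metrics. *Theory Probab. Appl.* 31.

Johnson, B. E. (1986). Approximately multiplicative functionals. *J. London Math. Soc.* 34.

Kileel, J. and Pereira, J. (2019). Subspace power method for symmetric tensor decomposition. arXiv:1912.04007.

Krishnamurthy, A., Kandasamy, K., Póczos, B. and Wasserman, L. (2014). Nonparametric estimation of Rényi divergence and friends. *ICML*.

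Li, J., Rabani, Y., Schulman, L. and Swamy, C. (2015). Learning arbitrary statistical mixtures of discrete distributions. *STOC*.

Newman, M. (2026). On rigidity of infinite exchangeable sequences. arXiv:2610.18992.

Póczos, B., Rinaldo, A., Singh, A. and Wasserman, L. (2013). Distribution-free distribution regression. *AISTATS*.

Póczos, B., Xiong, L. and Schneider, J. (2011). Nonparametric divergence estimation with applications to machine learning on distributions. *UAI*.

Rabani, Y., Schulman, L. and Swamy, C. (2014). Learning mixtures of arbitrary distributions over large discrete domains. *ITCS*.

Ritchie, A., Vandermeulen, R. and Scott, C. (2020). Consistent estimation of identifiable nonparametric mixture models from grouped observations. *NeurIPS*.

Tsybakov, A. (2009). *Introduction to Nonparametric Estimation*. Springer.

Vandermeulen, R. and Scott, C. (2019). An operator theoretic approach to nonparametric mixture models. *Ann. Statist.* 47.

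Whitney, H. (1936). Differentiable manifolds. *Ann. of Math.* 37.
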